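\documentclass[11pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\tr}{tr}
\newcommand{\GV}{\mathrm{GV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\title{Exact Distance Theorems for Repeat Multiple Accumulate Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary codes obtained by passing a rate $1/q$ repetition code through $M$ uniformly interleaved accumulators are considered, for fixed $q\ge2$ and $M\ge2$. The average weight spectrum of this ensemble has a threshold, which is known to bound the normalized minimum distance from below unless $q=M=2$. It is first proved that this bound is exact: in all these cases the normalized minimum distance converges in probability to the threshold as the block length grows. For $q=M=2$ the limiting distribution is determined. The threshold lies strictly below the Gilbert-Varshamov bound, and an asymptotically exact formula for the gap as $q+M\to\infty$ is then derived. At a fixed rate the gap is doubly exponentially small in $M$, so that $\log_2\ln(1/\epsilon)+O(1)$ accumulators are necessary and sufficient to come within $\epsilon$ of the bound. The main tool is an entropy inequality for a parity check with dependent binary side information.
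\end{abstract}

\begin{IEEEkeywords}
Repeat-accumulate codes, uniform interleaver, typical minimum distance, second moment method, Gilbert-Varshamov bound
\end{IEEEkeywords}

\section{Introduction}

A repeat multiple accumulate (RMA) encoder repeats each message bit $q$ times and then applies $M$ rounds of interleaving and accumulation. The case $M=1$ is the repeat-accumulate code of \cite{DJM98}, whose minimum distance is sublinear in the block length $N$. Further accumulators were studied in \cite{PS03}, and linear distance with two accumulators (RAA codes) was established in \cite{Pfi03,BMS09}.

Kliewer, Zigangirov, Koller, and Costello \cite[Theorems 2 and 3]{KZKC} bounded the distance growth rate coefficient from below for $q,M\ge2$, $(q,M)\ne(2,2)$. Their bound is the point $\rho_{q,M}$ at which the exponent of the average weight spectrum turns positive. Ravazzi and Fagnani \cite{RF09} obtained this bound with a polynomially small failure probability, and proved that $\rho_{q,M}$ tends to the Gilbert-Varshamov bound (GVB) $\rho_\GV$ as $M\to\infty$. Sharper failure probabilities are given in \cite{BCF25}. Variants with good duals and quantum variants are shown to approach the corresponding GVB in \cite{BR26,Zha26}.

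These works use the first moment of the weight enumerator. A first moment can exclude light codewords, but it cannot show that they exist, since a large average may be due to rare codes. Thus, although $\rho_{q,M}$ is often called the typical distance, we know of no proof of a matching upper bound. The speed of convergence to the GVB has, to our knowledge, only been estimated numerically.

This paper settles both questions for the unpunctured ensemble. For every fixed $q,M\ge2$ with $(q,M)\neq(2,2)$, we prove that
\[
d_{\min}/N\to\rho_{q,M}\quad\text{in probability as }N\to\infty .
\]
For $q=M=2$, where no positive lower bound holds for almost all codes \cite{KZKC}, we find the limiting distribution of $d_{\min}/N$. We then prove that
\[
\rho_\GV-\rho_{q,M}=(1+o(1))\,\frac{(q-1)(1-2\rho_\GV)^{2^{M+1}}}{2\ln((1-\rho_\GV)/\rho_\GV)}\quad\text{as }q+M\to\infty .
\]

The upper bound on $d_{\min}$ uses the second moment method, which was applied to LDPC spectra in \cite{Rat06,BB07}, together with small subgraph conditioning \cite{RW94,Jan95}. The obstacle is a nonconcave maximization over pairs of codewords. We avoid solving it by showing that the exponent of a second codeword, given the first, is at most the exponent of a single codeword of no larger weight. The entropy inequality behind this step is in the spirit of Mrs.~Gerber's lemma \cite{WZ73}, but it allows dependent side information.

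Section II collects the first moment estimates. Section III treats pairs of codewords, and Section IV derives the typical spectrum and minimum distance. Section V determines the gap to the GVB, and Section VI concludes. Three proofs are deferred to the appendix.

\section{Ensemble average weight spectrum for repeat multiple accumulate codes}

The material of this section is essentially known \cite{Pfi03,KZKC,RF09}. We derive it in the form needed later.

Let $q,M\ge2$, $R=1/q$, and $N=qK$. An accumulator maps $u\in\{0,1\}^N$ to $x$, where $x_i=x_{i-1}\oplus u_i$ and $x_0=0$. The $M$ interleavers are independent and uniform. Let $A_{\le d}$ be the number of nonzero codewords of weight at most $d$. Logarithms are natural, $H$ denotes Shannon entropy, and $h$ is the binary entropy function. The GVB $\rho_\GV<1/2$ is given by $h(\rho_\GV)=(1-R)\ln2$. Until Section V, $q$ and $M$ are fixed and $N\to\infty$.

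For $0\le\alpha\le2\min(\beta,1-\beta)$, let $P_{\alpha,\beta}$ be the law of two bits $X,X'$, each of mean $\beta$, whose sum $U=X\oplus X'$ has mean $\alpha$. Put
\begin{align*}
F(\alpha,\beta)&=H(X,X'),\\
C(\alpha,\beta)&=I(X;X')=2h(\beta)-F(\alpha,\beta),\\
D(\alpha,\beta)&=I(X;U)=h(\alpha)+h(\beta)-F(\alpha,\beta).
\end{align*}
A \emph{profile} is a vector $\bg=(\beta_0,\dots,\beta_M)$ with $0\le\beta_{\ell-1}\le2\min(\beta_\ell,1-\beta_\ell)$ for $1\le\ell\le M$. Write $C_\ell=C(\beta_{\ell-1},\beta_\ell)$, $D_\ell=D(\beta_{\ell-1},\beta_\ell)$, and
\begin{equation}\label{eq:f}
f_k=Rh(\beta_0)-\sum_{\ell=1}^kD_\ell=h(\beta_k)-(1-R)h(\beta_0)-\sum_{\ell=1}^kC_\ell,\qquad f(\bg)=f_M .
\end{equation}
Let $Z_{\mathbf d}$ count the nonzero messages for which the repeater and the accumulators have output weights $\mathbf d=(d_0,\dots,d_M)$. If $\mathbf d$ can occur, then $\bg=(1-1/N)\mathbf d/N$ is a profile. The accumulator enumerator of \cite{DJM98} and Stirling's formula give
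\begin{equation}\label{eq:first}
E(Z_{\mathbf d})=\binom K{d_0/q}\prod_{\ell=1}^M\frac{\binom{d_\ell-1}{\lceil d_{\ell-1}/2\rceil-1}\binom{N-d_\ell}{\lfloor d_{\ell-1}/2\rfloor}}{\binom N{d_{\ell-1}}}=e^{Nf(\bg)+O(\ln N)} .
\end{equation}
For $0\le\rho\le1/2$ define
\[
r(\rho)=\max\{f(\bg):\beta_M\le\rho\},\qquad\rho_{q,M}=\inf\{\rho:r(\rho)>0\}.
\]
The threshold $\rho_{q,M}$ is the quantity $\hat\rho_{\min}$ of \cite{KZKC}. The profile with $\beta_{\ell-1}=2\beta_\ell(1-\beta_\ell)$ has all $C_\ell=0$, and it has $f>0$ when $\beta_M=\rho_\GV$. By continuity, $\rho_{q,M}<\rho_\GV$.

We also use the bias $m=1-2\beta$, the quantity $s(\beta)=4\beta(1-\beta)=1-m^2$, and
\[
g(m)=\ln2-h(\beta)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)} .
\]
For a profile, $m_\ell=1-2\beta_\ell$ and $s_\ell=s(\beta_\ell)$. Since $X$ is uniform given $U=1$, we have for $\alpha<1$
\begin{equation}\label{eq:D}
D(\alpha,\beta)=(1-\alpha)\,g\Big(\frac m{1-\alpha}\Big)-g(m)=\sum_{k\ge1}\frac{(1-\alpha)^{1-2k}-1}{2k(2k-1)}\,m^{2k}\ge\frac{\alpha\,g(m)}{1-\alpha}.
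\end{equation}
Each numerator in the sum is at least $(2k-1)\alpha$. Therefore
\begin{gather}
D(\alpha,\beta)\ge-\frac\alpha2\ln s(\beta)\ge\frac{\alpha m^2}2,\label{eq:D1}\\
D(\alpha,\beta)-D(\alpha,\beta')\ge\frac\alpha2\ln\frac{s(\beta')}{s(\beta)}\qquad(0<\beta\le\beta'\le1/2).\label{eq:D2}
\end{gather}

\begin{lemma}\label{lem:pos}
If $f(\bg)>0$, then for $2\le\ell\le M$
\[
f_{\ell-1}\le Rs_{\ell-1}^{q/2}\quad\text{and}\quad-\ln s_\ell\le8Rs_{\ell-1}^{q/2-1}\le8R .
\]
In particular, $\rho_{q,M}>0$.
\end{lemma}

\begin{proof}
We have $f_k\le Rh(\beta_k)$ for all $k$, because inductively $f_k\le R(h(\beta_{k-1})-D_k)=R(h(\beta_k)-C_k)$. By \eqref{eq:D1},
\[
f_{\ell-1}\le\max_\alpha\Big\{Rh(\alpha)+\frac\alpha2\ln s_{\ell-1}\Big\}=R\ln\big(1+s_{\ell-1}^{q/2}\big)\le Rs_{\ell-1}^{q/2}.
\]
As $s_{\ell-1}\le4\beta_{\ell-1}$, it follows that $0<f_\ell\le\beta_{\ell-1}(4Rs_{\ell-1}^{q/2-1}+\frac12\ln s_\ell)$.
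\end{proof}

\begin{lemma}\label{lem:lower}
Let $0<\rho<\rho_{q,M}$. The expected number of messages with $d_M\le\rho N$ and $d_{M-1}\ge\ln^2N$ tends to zero. If $(q,M)\ne(2,2)$, then $E(A_{\le\rho N})\to0$.
\end{lemma}

\begin{proof}
Fix $\rho'\in(\rho,\rho_{q,M})$. Raising $\beta_M\le\rho$ to $\rho'$ gives a profile with $f\le0$. By \eqref{eq:D2}, the original profile has $f(\bg)\le-c\beta_{M-1}$ for a constant $c>0$. The first claim follows from \eqref{eq:first}.

If $d_{M-1}<\ln^2N$, then $d_0,\dots,d_{M-1}\le L=2^M\ln^2N$. For large $N$, an interleaved accumulator maps weight $w\in[1,L]$ to weight at most $L$ with probability at most
\[
\binom L{\lceil w/2\rceil}\binom N{\lfloor w/2\rfloor}\Big/\binom Nw\le(5L/N)^{w/2}.
\]
Messages of weight $k$ thus contribute at most $N^k(5L/N)^{qk/2}$. If $M\ge3$, they contribute at most $N^k(5L/N)^{3qk/4}$, since $d_1\ge qk/2$. The sum over $k\ge1$ tends to zero if $q\ge3$ or $M\ge3$.
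\end{proof}

\section{Ensemble average spectrum for pairs of codewords}

For $\alpha,\beta\in[0,1/2]$ let $C_+(\alpha,\beta)=C(\min\{\alpha,2\beta(1-\beta)\},\beta)$. This function is nondecreasing in $\beta$. Indeed, it vanishes while $2\beta(1-\beta)\le\alpha$, and beyond that point its derivative is
\[
2\ln\frac{1-\beta}\beta-\ln\frac{1-\beta-\alpha/2}{\beta-\alpha/2}\ge0 .
\]
The following inequality is the central step of the paper.

\begin{lemma}\label{lem:key}
Let $X,X',Y,Y'$ be bits such that $(X,Y)$ and $(X',Y')$ have the same law. Put $U=X\oplus X'$ and $V=Y\oplus Y'$. Define $\alpha,\beta\in[0,1/2]$ by $h(\alpha)=H(V|U)$ and $h(\beta)=H(Y|X)$. Then
\[
H(Y,Y'|X,X')\le2h(\beta)-C_+(\alpha,\beta).
\]
\end{lemma}

The proof is given in Appendix A.

A \emph{pair profile} over $\bg$ consists of laws $\nu_0,\dots,\nu_M$ on $\{0,1\}^2$ and laws $\Lambda_1,\dots,\Lambda_M$ of $(X,X',Y,Y')$ such that, under $\Lambda_\ell$,
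\begin{itemize}
\item $(X,X')$ and $(Y,Y')$ have law $P_{\beta_{\ell-1},\beta_\ell}$,
\item $(X,Y)$ and $(X',Y')$ have law $\nu_\ell$, and $(U,V)$ has law $\nu_{\ell-1}$.
\end{itemize}
It is \emph{independent} if $(X,X')$ is independent of $(Y,Y')$ under every $\Lambda_\ell$. Its exponent is
\begin{equation}\label{eq:f2}
f^{(2)}=RH(\nu_0)+\sum_{\ell=1}^M\big[H(\Lambda_\ell)-H(\nu_\ell)-H(\nu_{\ell-1})\big].
\end{equation}
By the method of types, this is the exponent of the expected number of message pairs with these statistics. The first term counts the messages, and $H(\Lambda_\ell)-H(\nu_\ell)$ counts the output pairs of accumulator $\ell$. The last term accounts for the interleaver, whose output pair is uniform in its joint type class.

\begin{lemma}\label{lem:dom}
For a pair profile over $\bg$, define $\tilde\beta_\ell\in[0,1/2]$ by $h(\tilde\beta_\ell)=H(\nu_\ell)-h(\beta_\ell)$. There is a profile $\hat\bg$ with $\hat\beta_M=\tilde\beta_M$ such that, for all $\ell$,
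\[
\hat\beta_\ell\le\tilde\beta_\ell\le\beta_\ell,\qquad\hat\beta_{\ell-1}\le2\hat\beta_\ell(1-\hat\beta_\ell),\qquad\text{and}\qquad f^{(2)}\le f(\bg)+f(\hat\bg).
\]
\end{lemma}

\begin{proof}
Conditioning reduces entropy, so $\tilde\beta_\ell\le\beta_\ell$. By \eqref{eq:f}, \eqref{eq:f2}, and Lemma~\ref{lem:key},
\begin{align*}
f^{(2)}-f(\bg)&=Rh(\tilde\beta_0)+\sum_\ell\big[H_{\Lambda_\ell}(Y,Y'|X,X')-h(\tilde\beta_\ell)-h(\tilde\beta_{\ell-1})\big]\\
&\le h(\tilde\beta_M)-(1-R)h(\tilde\beta_0)-\sum_\ell C_+(\tilde\beta_{\ell-1},\tilde\beta_\ell).
\end{align*}
Starting from $\hat\beta_M=\tilde\beta_M$, set $\hat\beta_{\ell-1}=\min\{\tilde\beta_{\ell-1},2\hat\beta_\ell(1-\hat\beta_\ell)\}$. Then
\[
C(\hat\beta_{\ell-1},\hat\beta_\ell)=C_+(\tilde\beta_{\ell-1},\hat\beta_\ell)\le C_+(\tilde\beta_{\ell-1},\tilde\beta_\ell)
\]
and $h(\hat\beta_0)\le h(\tilde\beta_0)$. Hence $f^{(2)}-f(\bg)\le f(\hat\bg)$.
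\end{proof}

Let $c_\ell$ denote the correlation coefficient of $\nu_\ell$.

\begin{lemma}\label{lem:max}
Fix $\rho\in(\rho_{q,M},1/2)$. Among the profiles attaining $r(\rho)$, let $\bg$ minimize $\sum_\ell\beta_\ell$. Then:
\begin{enumerate}
\item[(a)] $\beta_M=\rho$, and $0<\beta_\ell<1/2$ and $\beta_{\ell-1}\le2\beta_\ell(1-\beta_\ell)$ for all $\ell$.
\item[(b)] Every pair profile over $\bg$ other than the independent one has $f^{(2)}<2r(\rho)$.
\item[(c)] There is $\eta>0$ such that $2r(\rho)-f^{(2)}\ge\eta c_M^2$ for all pair profiles over $\bg$ with $|c_M|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $f^{(2)}\ge2r(\rho)$. The profile $\hat\bg$ of Lemma~\ref{lem:dom} then attains $r(\rho)$, so minimality gives $\hat\beta_\ell=\tilde\beta_\ell=\beta_\ell$ for all $\ell$. Thus every $\nu_\ell$ is a product law, and $f^{(2)}=2r(\rho)-\sum_\ell I_{\Lambda_\ell}(X,X';Y,Y')$. This proves (b).

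The independent pair profile has $f^{(2)}=2r(\rho)$, so for it $\hat\bg=\bg$. Hence $\beta_{\ell-1}\le2\beta_\ell(1-\beta_\ell)$, and $\beta_\ell<1/2$ by downward induction. Since $f(\bg)>0$, we have $\beta_0>0$ and so all $\beta_\ell>0$. Now \eqref{eq:D2} forces $\beta_M=\rho$, which proves (a).

For (c) we may assume $f(\hat\bg)\ge r(\rho)/2$. Then $\hat\beta_0$, and with it $\hat\beta_{M-1}\ge2^{1-M}\hat\beta_0$, is bounded away from zero. Raising $\hat\beta_M$ to $\rho$ and using \eqref{eq:D2} gives $r(\rho)-f(\hat\bg)\ge\eta'(\rho-\tilde\beta_M)$ for a constant $\eta'>0$. Finally, $h(\rho)-h(\tilde\beta_M)$ is the mutual information of $\nu_M$, which is of order $c_M^2$ for small $c_M$.
\end{proof}

\section{Typical weight spectrum and minimum distance}

Fix $\rho$ and $\bg$ as in Lemma~\ref{lem:max}. Choose even integers $d_\ell=\beta_\ell N+O(1)$ with $q\mid d_0$ and $d_M\le\rho N$, and let $Z=Z_{\mathbf d}$. We show that, asymptotically, all the variance of $Z/E(Z)$ is due to short cycles in the encoder.

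To accumulator $\ell$ we attach the stationary Markov chain $(X_i)$ with pair law $P_{\beta_{\ell-1},\beta_\ell}$. Output $i$ carries the bit $X_i$, and input $i$ carries $U_i=X_{i-1}\oplus X_i$. All transitions have positive probability by Lemma~\ref{lem:max}(a).

A \emph{terminal} is an input or output position of a constituent encoder that is connected to an interleaver. There are $2M$ classes of $N$ terminals, one on each side of each interleaver. An interleaver is a perfect matching between two partner classes, and its pairs are called \emph{edges}. Let $S$ be the $2M\times2M$ permutation matrix that exchanges partner classes.

A \emph{link} is an ordered pair of distinct terminals of the same accumulator, or of the same group of $q$ repeater outputs. Its \emph{type} $e$ consists of the two classes and the displacement, taken modulo $q$ in the repeater. Let $\cor(e)$ be the correlation coefficient of the two bits, which is $1$ in the repeater. Define the $2M\times2M$ matrix $\Sigma$ by letting each entry of $\Sigma-I$ be the sum of $\cor(e)^2$ over the link types from one class to the other. The sums converge because correlations decay geometrically. Put $B=(\Sigma-I)S$.

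\begin{lemma}\label{lem:second}
We have $\det(I-B)>0$ and $E(Z^2)/E(Z)^2\to\det(I-B)^{-1/2}$.
\end{lemma}

The proof is given in Appendix B.

A \emph{cycle} is a cyclic sequence of distinct terminals joined alternately by links and edges. Its type $\tau$ is its word $e_1\cdots e_k$ of link types, up to rotation and reversal of the cycle. Let $Y_\tau$ count the cycles of type $\tau$. Let $\lambda_\tau$ be the number of words representing $\tau$ divided by $2k$, and let $\delta_\tau=\prod_i\cor(e_i)$. Every cycle contains an accumulator link, and the two bits of such a link take all four values with positive probability. Hence $|\delta_\tau|<1$.

\begin{lemma}\label{lem:cycles}
Any finitely many of the $Y_\tau$ converge jointly to independent Poisson variables with means $\lambda_\tau$. Under the law with density $Z/E(Z)$, the same holds with means $\lambda_\tau(1+\delta_\tau)$.
\end{lemma}

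The proof is given in Appendix C.

\begin{theorem}\label{th:spectrum}
For fixed $q,M\ge2$ and $\rho\in(\rho_{q,M},1/2)$, we have $N^{-1}\ln A_{\le\rho N}\to r(\rho)$ in probability.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:first} and Markov's inequality. For the lower bound we use \cite[Theorem~1]{Jan95}, which states the following. Suppose that both conclusions of Lemma~\ref{lem:cycles} hold, that all $\delta_\tau>-1$, and that
\begin{equation}\label{eq:janson}
E(Z^2)/E(Z)^2\to\exp\Big(\sum_\tau\lambda_\tau\delta_\tau^2\Big)<\infty .
\end{equation}
Then $Z/E(Z)$ converges in distribution to an almost surely positive random variable.

To check \eqref{eq:janson}, let $\mathbf Y$ be a finite vector of cycle counts, and let $\Pr^*$ be the law with density $Z/E(Z)$. By Cauchy-Schwarz,
\[
E(Z^2)/E(Z)^2\ge\sum_{\mathbf y}\Pr\nolimits^*(\mathbf Y=\mathbf y)^2/\Pr(\mathbf Y=\mathbf y).
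\]
By Lemma~\ref{lem:cycles} and Fatou's lemma, the lower limit of the right side is at least $\exp(\sum\lambda_\tau\delta_\tau^2)$, summed over the types in $\mathbf Y$. Lemma~\ref{lem:second} therefore shows that the nonnegative series
\[
\sum_\tau\lambda_\tau\delta_\tau^2=\sum_{k\ge1}\frac{\tr B^k}{2k}
\]
converges. The identity $\det(I-zB)\exp(\sum_kz^k\tr B^k/k)=1$ holds near $z=0$, and it extends to $z=1$ by analyticity and Abel's theorem. Together with Lemma~\ref{lem:second}, this gives \eqref{eq:janson}.

Hence, with probability tending to one, $A_{\le\rho N}\ge Z\ge E(Z)/N=e^{Nr(\rho)+O(\ln N)}$.
\end{proof}

Since $r(\rho)>0$ for $\rho>\rho_{q,M}$, Theorem~\ref{th:spectrum} and Lemma~\ref{lem:lower} give our main result.

\begin{theorem}\label{th:main}
For fixed $q,M\ge2$ with $(q,M)\ne(2,2)$, the normalized minimum distance $d_{\min}/N$ of the RMA ensemble converges in probability to $\rho_{q,M}$, and $0<\rho_{q,M}<\rho_\GV$.
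\end{theorem}

The values computed numerically in \cite{KZKC}, such as $0.1323$ and $0.1911$ for RAA codes of rates $1/3$ and $1/4$, are thus evaluations of the true growth rate coefficient.

In the remaining case the limit is random. To describe it, choose $j$ independent uniform points in $[0,1]$, and call the set of $t\in[0,1]$ preceded by an odd number of them a \emph{random $j$-set}. Independently for each $j\ge1$, take a Poisson number, with mean $(3^j-1)/(2j)$, of independent random $j$-sets. Let $\Xi$ be the infimum of the Lebesgue measures of the symmetric differences of nonempty finite subfamilies.

\begin{theorem}\label{th:22}
For $q=M=2$, $d_{\min}/N$ converges in distribution to $\min\{\Xi,(3-2\sqrt2)/6\}$.
\end{theorem}

\begin{proof}
We first compute the threshold. With $\alpha=\beta_0$ and $\beta=\beta_1$,
\[
f_1=\beta h\Big(\frac\alpha{2\beta}\Big)+(1-\beta)h\Big(\frac\alpha{2(1-\beta)}\Big)-\frac{h(\alpha)}2 .
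\]
The middle term is largest at $\beta=\alpha/2$. There the last two terms sum to
\[
\tfrac\alpha2\ln2+(1-\tfrac\alpha2)\ln(1-\tfrac\alpha2)-\tfrac12(1-\alpha)\ln(1-\alpha)\le\tfrac\alpha2\ln2,
\]
by convexity of $x\ln x$. Since $h(x)+x\ln2\le\ln3$, we get $f_1\le\beta\ln3$. By \eqref{eq:D1}, $f\le\frac\beta2\ln(9s_2)$. For fixed $\beta_2\in(0,1/2)$, equality holds up to $O(\beta^2)$ when $\alpha=4\beta/3\to0$. So $s(\rho_{2,2})=1/9$, that is, $\rho_{2,2}=(3-2\sqrt2)/6$. By Theorem~\ref{th:spectrum}, it remains to consider $\Pr(d_{\min}\le\rho N)$ for $0<\rho<\rho_{2,2}$.

Let $j<\ln^2N$. By the exact formula in \eqref{eq:first}, the expected number of messages with $d_1=j$ is at most $(1+o(1))\sum_k\binom{j-1}{k-1}2^k\le3^j$. Each has $d_2\le\rho N$ with probability $O(js(\rho)^{j/2})$. Since $9s(\rho)<1$, these bounds and Lemma~\ref{lem:lower} show that messages with $d_1>J$ are negligible as $N\to\infty$ and then $J\to\infty$.

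The first interleaver pairs up the positions $1,\dots,N$. Identify paired vertices in the path $1,2,\dots,N$, and associate output $i<N$ with the segment $\{i,i+1\}$. The words leaving the first accumulator are then exactly the subgraphs with all degrees even. By the count in Appendix C, connected configurations that contain two cycles of length at most $J$ have expected number $O(1/N)$. In their absence, words with $d_1\le J$ are unions of disjoint cycles. A cycle of length $j$ corresponds to $k$ repeater links and $k$ input links whose absolute displacements sum to $j$. By the first part of Lemma~\ref{lem:cycles}, the cycle counts are asymptotically independent and Poisson with means
\[
\sum_k\frac{2^k}{2k}\binom{j-1}{k-1}=\frac{3^j-1}{2j}.
\]
After scaling by $N$, the second interleaver sends the ones of these cycles to asymptotically independent uniform points. The second accumulator turns each cycle into a random $j$-set. Letting $J\to\infty$, we obtain $\Pr(d_{\min}\le\rho N)\to\Pr(\Xi\le\rho)$ at every continuity point $\rho<\rho_{2,2}$.
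\end{proof}

\section{The gap to the Gilbert-Varshamov bound}

We now let the parameters vary. Put $m_\GV=1-2\rho_\GV$, and recall that $h'(\rho)=\ln((1-\rho)/\rho)$.

\begin{theorem}\label{th:gap}
As $q+M\to\infty$ with $q,M\ge2$,
\[
\rho_\GV-\rho_{q,M}=(1+o(1))\,G,\qquad G=\frac{(q-1)\,m_\GV^{2^{M+1}}}{2h'(\rho_\GV)} .
\]
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $q$ is fixed or that $q\to\infty$. Let $m=1-2\rho_{q,M}$. From $g(m_\GV)=R\ln2$, $g(x)\le x^2\ln2$, and Lemma~\ref{lem:pos},
\begin{equation}\label{eq:size}
R\le m_\GV^2<m^2\le\min\{8R,1-e^{-4}\},\qquad h'(\rho_\GV)\ge2m_\GV .
\end{equation}
For a profile, set $\Delta_k=f_k+g(m_k)-R\ln2$. By \eqref{eq:f},
\begin{equation}\label{eq:Delta}
\Delta_k=(1-R)g(m_0)-\sum_{\ell\le k}C_\ell=g(m_k)-Rg(m_0)-\sum_{\ell\le k}D_\ell .
\end{equation}

\emph{Lower bound on the gap.} Fix $\epsilon\in(0,1)$ and let $\rho=\rho_\GV-(1-\epsilon)G$. By \eqref{eq:size}, $G=o(m_\GV)$. Take $m_\ell=(1-2\rho)^{2^{M-\ell}}$ for $\ell\ge1$ and $m_0=qm_1^2$. Then $m_0\to0$, so this is eventually a profile, and $C_\ell=0$ for $\ell\ge2$. Expanding \eqref{eq:D} and \eqref{eq:Delta} gives
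\[
\Delta_M=\Delta_1=m_0m_1^2-\frac{m_1^4}2-\frac{Rm_0^2}2+O(qm_0m_1^4)=(1+o(1))\frac{q-1}2m_1^4 .
\]
This is at least $(1+o(1))Gh'(\rho_\GV)$. On the other hand, $h(\rho_\GV)-h(\rho)=(1-\epsilon+o(1))Gh'(\rho_\GV)$. So $f=\Delta_M-h(\rho_\GV)+h(\rho)$ is eventually positive, and $\rho_{q,M}\le\rho$.

\emph{Upper bound on the gap.} For each $(q,M)$, take a limit point of the profiles of Lemma~\ref{lem:max} as $\rho\downarrow\rho_{q,M}$. It has $m_M=m$, all $m_\ell\ge0$, and $f\ge0$, and it satisfies the inequalities of Lemma~\ref{lem:pos}. Moreover,
\begin{equation}\label{eq:chain}
\Delta_1\ge\dots\ge\Delta_M\ge g(m)-g(m_\GV)\ge h'(\rho_\GV)(\rho_\GV-\rho_{q,M})>0 .
\end{equation}
We claim that $g(m_k)-D_k=o(R)$ for some $k\ge2$.
\begin{itemize}
\item Let $q$ be fixed. We have $\beta_\ell\ge e^{-4}/4$ for $\ell\ge2$, and $\sum_\ell D_\ell\le\ln2$. By \eqref{eq:D1}, $\sum_{\ell\ge3}m_\ell^2=O(1)$, so $m_k^2=O(1/M)$ for some $k\ge3$.
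\item Let $q\to\infty$. From $\Delta_2>0$ and Lemma~\ref{lem:pos}, $R\ln2<f_1+m_2^2\le9Rs_1^{q/2-1}$. Hence $m_1\to0$. By \eqref{eq:D}, $g(m_2)-D_2\le2m_1g(m_2)=o(R)$.
\end{itemize}
Since $\Delta_k>0$, \eqref{eq:Delta} now gives $Rg(m_0)+D_1=o(R)$. Thus $m_0\to0$, and \eqref{eq:D1} gives
\[
\varepsilon:=2\sqrt q\,m_1\to0 .
\]

Put $\theta=\artanh(m_1^2)$. Applying the data processing inequality to the sum of the two bits gives $C_1\ge g(m_0)-m_0\theta+\ln\cosh\theta$. The convex conjugate of $g$ is $\ln\cosh$, and $\tanh(qx)-\tanh x\le(q-1)x$ for $x\ge0$. Therefore
\begin{equation}\label{eq:Delta1}
\Delta_1\le R\ln\cosh(q\theta)-\ln\cosh\theta\le(q-1)\theta^2/2 .
\end{equation}
For $\ell\ge2$, Pinsker's inequality and \eqref{eq:chain} give $(m_{\ell-1}-m_\ell^2)^2\le2C_\ell\le2\Delta_1$. So eventually $m_\ell^2\ge m_{\ell-1}-\varepsilon m_1$. By induction on $\ell$, $m_\ell\ge m_1$ and $m_\ell^2\ge(1-\varepsilon)m_{\ell-1}$. Hence
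\[
m_1\le\big(m/(1-\varepsilon)\big)^{2^{M-1}}.
\]
With \eqref{eq:size}, this shows first that $2^M\varepsilon\to0$, and then that $m_1\le(1+o(1))m^{2^{M-1}}$. By \eqref{eq:chain} and \eqref{eq:Delta1},
\[
\rho_\GV-\rho_{q,M}\le(1+o(1))\frac{(q-1)m^{2^{M+1}}}{2h'(\rho_\GV)} .
\]
This bound and \eqref{eq:size} give $2^M(m-m_\GV)/m_\GV=O(2^Mm^{2^{M+1}-4})\to0$. We may therefore replace $m$ by $m_\GV$.
\end{proof}

For fixed $q$, Theorems~\ref{th:main} and~\ref{th:gap} show that the least $M$ for which the limit of $d_{\min}/N$ is within $\epsilon$ of the GVB is $\log_2\ln(1/\epsilon)+O(1)$ as $\epsilon\to0$. For RAA codes with $q\to\infty$, the gap is $(1+o(1))\frac14(2\ln2)^{7/2}q^{-5/2}$. As an illustration, for $M=3$ and $q=3,4$ we have $G\approx0.0007$ and $0.00015$. The gaps tabulated in \cite{KZKC} are $0.0009$ and $0.0002$.

\section{Concluding remarks}

For all fixed $q,M\ge2$, the limiting behavior of $d_{\min}/N$ in the unpunctured binary RMA ensemble is now determined. Except when $q=M=2$, the limit is the first moment threshold, so no analysis of typical codes can improve the coefficient of \cite{KZKC}. No fixed number of accumulators attains the GVB. For large $M$, however, each additional accumulator squares the gap up to a factor depending on the rate.

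We have not estimated how fast the probability of $d_{\min}>(\rho_{q,M}+\epsilon)N$ vanishes. The argument also does not cover the randomly punctured ensembles of \cite{KZKC}, where the puncturing pattern makes the positions inequivalent.

\appendices

\section{Proof of Lemma~\ref{lem:key}}

We need two auxiliary results. The first resembles Finner's inequality \cite{Fin92}, but it assumes no independence.

\begin{lemma}\label{lem:L2}
Let $X_1,X_2,X_3$ be bits with $X_1\oplus X_2\oplus X_3=0$, and let $a_1,a_2,a_3$ be nonnegative functions. Then $E\prod_ia_i(X_i)\le\prod_i(E\,a_i(X_i)^2)^{1/2}$.
\end{lemma}

\begin{proof}
We may assume that the $a_i$ are positive. Let $P_u$ be the probability of the even triple $u$, and put $a(u)=\prod_ia_i(u_i)$. We compare the coefficients of the cubic forms
\[
\Big(\sum_uP_ua(u)\Big)^2\sum_uP_u\qquad\text{and}\qquad\prod_i\sum_uP_ua_i(u_i)^2 .
\]
The coefficients of $P_u^3$ agree. Distinct triples $u,v$ agree in exactly one coordinate, say the first. The coefficients of $P_u^2P_v$ are then
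\[
a(u)^2+2a(u)a(v)\quad\text{and}\quad a(u)^2+a_1(u_1)^2\big[a_2(v_2)^2a_3(u_3)^2+a_2(u_2)^2a_3(v_3)^2\big].
\]
The first is at most the second by the arithmetic-geometric mean inequality.

For three distinct triples, translate so that they are $011,101,110$, and scale so that $a_i(1)=1$. Let $x,y,z$ be the values $a_i(0)$, labeled so that $(x-1)(y-1)\ge0$. The second coefficient minus the first is
\begin{multline*}
x^2y^2z^2+x^2+y^2+z^2+2-2(xy+yz+zx)\\
=(xyz-1)^2+(x-y)^2+(z-1)^2+2z(x-1)(y-1)\ge0,
\end{multline*}
which is a well-known elementary inequality.
\end{proof}

Let $b_t(y)=(1+(-1)^yt)/2$ be the law of a bit with bias $t$, and let
\[
\chi(\mu,t)=-\sum_yb_\mu(y)\ln b_t(y)=\ln2-\mu\artanh t-\tfrac12\ln(1-t^2).
\]
For $1<p\le2$ put
\[
\psi(t)=\frac{(1+t)^p+(1-t)^p}2=\sum_{j\ge0}\binom p{2j}t^{2j}.
\]
All coefficients of this series are nonnegative. We write $\KL$ for relative entropy.

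\begin{lemma}\label{lem:bit}
Let $X$ be a bit with positive law $P$. Let $\mu(0),\mu(1),m,t\in[0,1)$ with $E\,g(\mu(X))=g(m)$. Then there are a function $T:\{0,1\}\to[0,1)$, a positive law $Q$, and $t_*\in[t,1)$ such that $E_Q\psi(T)\le\psi(t_*)$ and
\[
E\,\chi(\mu(X),T(X))+\frac1p\KL(P\|Q)\le\chi(m,t)+\frac1p\ln\frac{\psi(t)}{\psi(t_*)} .
\]
\end{lemma}

\begin{proof}
For $\omega\in[0,1]$ let $\psi_\omega=1-\omega+\omega\psi$ and
\[
\Gamma_\omega(\mu)=\min_{0\le z<1}\Big\{\chi(\mu,z)+\frac1p\ln\psi_\omega(z)\Big\}.
\]
We first show that $\Gamma_\omega(\mu)$ is a concave function of $g(\mu)$. Put $\lambda(y)=\ln(1-\omega+\omega e^{(p-1)y})$, and let $L(z)$ be the average of $\lambda'$ over $[\ln(1-z),\ln(1+z)]$. The derivative of the expression in braces is
\[
\frac{\tanh\big((1+L(z))\artanh z\big)-\mu}{1-z^2}.
\]
Here $L(z)\artanh z=\frac12[\lambda(\ln(1+z))-\lambda(\ln(1-z))]$ is nondecreasing. So the minimizer $z=z_\omega(\mu)$ is unique, depends continuously on $\omega$, and increases with $\mu$. At the minimizer,
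\[
\frac{d\Gamma_\omega}{dg}=-\frac{\artanh z}{\artanh\mu}=-\frac1{1+L(z)} .
\]
It thus suffices to prove that $L$ is nonincreasing. The function $x\mapsto\lambda'(\ln x)$ is nondecreasing and concave, because $p-1\le1$. Let $l$ be the affine function that agrees with it at $x=1\pm z$. Averaging the bound $\lambda'(y)\ge l(e^y)$ gives
\[
L(z)\ge l(z/\artanh z)\ge l(1-z^2).
\]
Differentiating $L(z)\artanh z$ gives $(1-z^2)L'(z)\artanh z=l(1-z^2)-L(z)\le0$, as required.

By Jensen's inequality, $E\,\Gamma_\omega(\mu(X))\le\Gamma_\omega(m)$. Take $T(x)=z_\omega(\mu(x))$ and $Q(x)\propto P(x)/\psi_\omega(T(x))$. Then
\[
E\,\chi(\mu,T)+\frac1p\KL(P\|Q)=E\,\Gamma_\omega(\mu)-\frac1p\ln E_Q\psi_\omega(T)\le\chi(m,t)+\frac1p\ln\frac{\psi_\omega(t)}{E_Q\psi_\omega(T)} .
\]
The quantity $E_Q\psi(T)$ is continuous in $\omega$. If it is at most $\psi(t)$ at $\omega=0$, or equals $\psi(t)$ at some $\omega$, use that $\omega$ and $t_*=t$. Otherwise it exceeds $\psi(t)$ at $\omega=1$. Then use $\omega=1$ and define $t_*$ by $\psi(t_*)=E_Q\psi(T)$.
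\end{proof}

We now prove Lemma~\ref{lem:key}. By continuity we may assume that all sixteen outcomes have positive probability. If $\alpha\ge2\beta(1-\beta)$, the claim follows from subadditivity of entropy. Otherwise we must show that $H(Y,Y'|X,X')\le F$, where $F=F(\alpha,\beta)$.

Put $m=1-2\beta$ and $n=1-2\alpha$. The law $P_{\alpha,\beta}$ is positive and positively correlated. It is therefore proportional to $b_t(y)b_t(y')b_v(y\oplus y')$ for some $t\in[0,1)$ and $v\in(0,1)$, and
\begin{equation}\label{eq:F}
F=2\chi(m,t)+\chi(n,v)+\ln\frac{1+t^2v}2,\qquad\artanh n=\artanh v+\artanh(t^2).
\end{equation}
Let $\mu(X)$ and $\nu(U)$ be the absolute values of the biases of $Y$ given $X$ and of $V$ given $U$. Then $E\,g(\mu)=g(m)$ and $E\,g(\nu)=g(n)$.

Consider functions $T,W:\{0,1\}\to[0,1)$, and abbreviate $T(X),T(X'),W(U)$ to $T,T',W$. Apply Gibbs' inequality with the conditional law proportional to $b_{\pm T}(y)b_{\pm T'}(y')b_{\pm W}(y\oplus y')$, using the signs of the conditional biases. Its normalizing constant is at most $(1+TT'W)/2$, so
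\begin{equation}\label{eq:gibbs}
H(Y,Y'|X,X')\le2E\chi(\mu,T)+E\chi(\nu,W)+E\ln\frac{1+TT'W}2 .
\end{equation}
In both cases below, $T,Q,t_*$ come from Lemma~\ref{lem:bit} applied to $X,\mu,m,t$. We put $k=\KL(P\|Q)$, and we let $a,a'$ be the values of $\sqrt{Q/P}$ at $X,X'$. Then $E\ln(aa')=-k$.

\emph{(a) The case $v\ge t^2$.} Take $p=2$, so that $\psi(z)=1+z^2$. Apply Lemma~\ref{lem:bit} also to $U,\nu,n,v$. This gives $W$ and $v_*$, with corresponding quantities $k''$ and $a''$. By Jensen's inequality and two applications of Lemma~\ref{lem:L2},
\[
E\ln(1+TT'W)-k-\tfrac12k''\le\ln E\big[aa'a''(1+TT'W)\big]\le\ln(1+t_*^2v_*).
\]
Hence the right side of \eqref{eq:gibbs} is at most $F+\Psi(t_*,v_*)-\Psi(t,v)$, where
\[
\Psi(t,v)=\ln\frac{1+t^2v}{(1+t^2)\sqrt{1+v^2}} .
\]
The derivative of $\Psi$ in $v$ has the sign of $t^2-v$, and its derivative in $t^2$ has the sign of $v-1$. So $\Psi(t_*,v_*)\le\Psi(t,v_*)\le\Psi(t,v)$.

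\emph{(b) The case $v<t^2$.} Take $p=1+\artanh v/\artanh(t^2)\in(1,2)$ and $\kappa=1-1/p$. Define $W$ by $\artanh W=\kappa\artanh\nu$, so that $b_W\propto b_\nu^\kappa$. For $z\in[0,1)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\chi(\nu,W)+\ln\frac{1+zW}2=\kappa(\ln2-g(\nu))+\ln\sum_yb_\nu(y)^\kappa b_z(y)\le-\kappa g(\nu)+\frac1p\ln\psi(z).
\end{equation}
Equality holds when $\artanh\nu=p\artanh z$. By \eqref{eq:F} this applies to $(\nu,W,z)=(n,v,t^2)$, so
\[
F=2\chi(m,t)-\kappa g(n)+\frac1p\ln\psi(t^2).
\]
Now let $\sigma=E[aa'|U]$ and $z=E[aa'TT'|U]/\sigma$. Jensen's inequality conditional on $U$ gives
\[
E\ln(1+TT'W)\le E\ln(1+zW)+E\ln\sigma+k,\qquad E\ln\sigma\ge-k .
\]
By \eqref{eq:holder}, the last two terms of \eqref{eq:gibbs} sum to at most
\begin{multline}\label{eq:b}
-\kappa g(n)+\frac1pE\ln\big(\sigma^2\psi(z)\big)-\Big(\frac2p-1\Big)E\ln\sigma+k\\
\le-\kappa g(n)+\frac1p\ln E\big[\sigma^2\psi(z)\big]+\frac{2k}p .
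\end{multline}
For each integer $j\ge0$, convexity gives $\sigma z^j\le E[aT^ja'T'^j|U]$. Lemma~\ref{lem:L2}, with this conditional expectation as the third function, gives $E[\sigma^2z^{2j}]\le(E_QT^{2j})^2$. Summing the series for $\psi$, we obtain
\[
E[\sigma^2\psi(z)]\le E_{Q\otimes Q}\,\psi(TT').
\]
The two bits on the right are independent, so we can finish as in the R\'enyi form of Mrs.~Gerber's lemma \cite{Hir20}.

Both $\ln\psi(e^y)$ and $\ln\psi'(e^y)$ are convex in $y<0$, because the series have nonnegative coefficients. The second fact shows that $\psi'(cx)/\psi'(x)$ is nonincreasing in $x$ for $0<c\le1$. Thus $\psi(cx)$ is a concave nondecreasing function of $\psi(x)$. Two applications of Jensen's inequality give $E_{Q\otimes Q}\psi(TT')\le\psi(t_*^2)$. Combining \eqref{eq:gibbs}, \eqref{eq:b}, and Lemma~\ref{lem:bit}, we find
\[
H(Y,Y'|X,X')\le F+\frac1p\Big[\ln\frac{\psi(t_*^2)}{\psi(t_*)^2}-\ln\frac{\psi(t^2)}{\psi(t)^2}\Big].
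\]
By the first convexity fact, $\ln\psi(e^{2y})-2\ln\psi(e^y)$ is nonincreasing for $y<0$. Since $t_*\ge t$, the bracket is nonpositive. \hfill$\square$

\section{Proof of Lemma~\ref{lem:second}}

\emph{(a) An exact formula.} Let $\mathcal T_0$ be the set of repetition codewords of weight $d_0$. Let $\mathcal T_\ell$ be the set of accumulator input-output pairs of weights $(d_{\ell-1},d_\ell)$. The \emph{overlap} of two words is their number of common ones. Let $p_0$ be the law of the overlap of two independent uniform elements of $\mathcal T_0$. Let $p_\ell$ be the joint law of the input and output overlaps for $\mathcal T_\ell$. Let $\bar p_\ell$ be the law of the overlap of two independent uniform words of weight $d_\ell$. An interleaver maps a pair of words to a uniform pair with the same weights and overlap, so
\begin{equation}\label{eq:sum}
\frac{E(Z^2)}{E(Z)^2}=\sum_{j_0,\dots,j_M}p_0(j_0)\prod_{\ell=1}^M\frac{p_\ell(j_{\ell-1},j_\ell)}{\bar p_{\ell-1}(j_{\ell-1})},
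\end{equation}
where the sum is over attainable overlaps. Parametrize $j_\ell$ by the empirical correlation coefficient $c_\ell$, and put $\xi=\sqrt N\,\mathbf c$.

The weights are even, so every accumulator ends in state zero. The joint types are therefore pair profiles over $\mathbf d/N$, and there are polynomially many. By \eqref{eq:f2}, compactness, and Lemma~\ref{lem:max}(b), the terms with $\|\mathbf c\|\ge\epsilon$ have an exponentially small sum for every fixed $\epsilon>0$.

\emph{(b) Local estimates.} We use the saddle-point form of the local limit theorem for finite Markov chains; see \cite{BRW83}. Consider a chain with positive transitions and an additive functional with values in $\mathbb Z^d$. Suppose that the loop at the initial state has value zero, and that the values of closed walks from that state generate $\mathbb Z^d$. Then the probability of returning at time $N$ with value $Nx$ is
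\[
(1+o(1))N^{-d/2}A(x)e^{-NJ(x)},
\]
uniformly for $x$ near the mean and locally uniformly in the chain. The functions $A$ and $J$ are analytic in $x$ and in the transition probabilities. At the mean, $J$ and its gradient vanish, and its Hessian is the inverse of the asymptotic covariance matrix. There $A$ equals the Gaussian normalizing constant times the stationary probability of the initial state.

A uniform element of $\mathcal T_\ell$ is obtained from the chain with pair law $P_{d_{\ell-1}/N,d_\ell/N}$, started at zero. We condition on ending at zero, on the output weight, and on the number of upward transitions. For two independent copies, take six counts: the two output weights, the two numbers of upward transitions, and the output and input overlaps. The closed walks from $00$ with intermediate states
\[
(10),\qquad(10,10),\qquad(10,11,01),\qquad(11,10)
\]
have values $(1,0,1,0,0,0)$, $(2,0,1,0,0,0)$, $(2,2,1,1,1,0)$, and $(2,1,1,1,1,1)$. With their images under exchange of the copies, these generate $\mathbb Z^6$. So the theorem applies, and $p_\ell$ is the quotient of the estimates for six counts and for the first four.

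Given the weights, the coordinates of $\xi$ are $N^{-1/2}$ times sums of products of standardized bits, one from each copy. By independence, these sums are asymptotically uncorrelated with the counts of either copy. Their asymptotic covariance matrix is
\[
\Sigma_\ell=\sum_{i\in\mathbb Z}\begin{pmatrix}\cor(U_0,U_i)^2&\cor(U_0,X_i)^2\\\cor(X_0,U_i)^2&\cor(X_0,X_i)^2\end{pmatrix}.
\]
The laws $p_0$ and $\bar p_\ell$ are hypergeometric up to scaling, and Stirling's formula applies to them.

In summary, for small $\mathbf c$ each probability in \eqref{eq:sum} has the form $(1+o(1))\,w\,A(\mathbf c)e^{-NJ(\mathbf c)}$. Here $w$ is the cell volume of the lattice on which its coordinates of $\xi$ lie; for $p_0$ this accounts for $q\mid j_0$. The functions $A$ and $J$ depend analytically on $\mathbf d/N$, and $J$ and its gradient vanish at $0$. In the limit, $A(0)e^{-\xi^TJ''(0)\xi/2}$ is the centered Gaussian density with covariance $q$ for $p_0$, $\Sigma_\ell$ for $p_\ell$, and $1$ for $\bar p_\ell$.

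\emph{(c) Nondegeneracy.} Let $\Phi(\mathbf c)$ be the limiting rate of decay of a term of \eqref{eq:sum}. Its Hessian $\Theta$ at $0$ is given by
\[
\xi^T\Theta\xi=R\xi_0^2+\sum_{\ell=1}^M\big[(\xi_{\ell-1},\xi_\ell)\Sigma_\ell^{-1}(\xi_{\ell-1},\xi_\ell)^T-\xi_{\ell-1}^2\big].
\]
By the method of types and Lemma~\ref{lem:max}(c), $\Phi(\mathbf c)\ge\eta c_M^2$ near $0$. So $\Theta$ is positive semidefinite, and every null vector has $\xi_M=0$.

The matrix $\Theta$ is tridiagonal. Its entries next to the diagonal are nonzero, because in accumulator $\ell$ the covariance of $U_0$ and $X_0$ is $\beta_{\ell-1}(1/2-\beta_\ell)\ne0$. Hence $\Theta\xi=0$ and $\xi_M=0$ imply successively $\xi_{M-1}=\dots=\xi_0=0$. Thus $\Theta$ is positive definite.

\emph{(d) The limit.} For small $\epsilon$ and large $N$, the terms with $\|\mathbf c\|<\epsilon$ now have an integrable Gaussian majorant in $\xi$. So \eqref{eq:sum} converges to the integral of the corresponding product and quotient of Gaussian densities.

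Integrate out $\xi_M$. The remaining covariance blocks are $q$, $\Sigma_1,\dots,\Sigma_{M-1}$, and the first entry of $\Sigma_M$. These are exactly the diagonal blocks of $\Sigma$. Let $\Pi$ be the $2M\times M$ matrix that copies $\xi_{\ell-1}$ to both classes of interleaver $\ell$. The integral equals
\[
\big[\det\Sigma\,\det(\Pi^T\Sigma^{-1}\Pi-I)\big]^{-1/2}.
\]
Finally, $\Pi\Pi^T=I+S$, so $I-B=(\Pi\Pi^T-\Sigma)S$. Since $\det S=(-1)^M$, Sylvester's determinant identity shows that the bracket equals $\det(I-B)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cycles}}

We compute joint factorial moments. A word $e_1\cdots e_k$ has $(1+o(1))N^k$ placements on distinct terminals. The $k$ edges required by a placement are present with probability $(1+o(1))N^{-k}$. Each cycle has $2k$ choices of first link and direction, so $E(Y_\tau)\to\lambda_\tau$. For tuples of disjoint cycles the same count gives the product of the means.

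For an arbitrary tuple of distinct cycles, merge its terminals into clusters by joining those of the same constituent encoder that lie within a fixed distance. Take this distance at least as large as every link length that occurs. Each cluster has $O(N)$ placements, and each edge costs a factor $O(1/N)$. A configuration with more edges than clusters thus has expected number $O(1/N)$. Every cluster contains at least two terminals, and every terminal lies on one edge. So there are more edges than clusters unless every cluster is a single link, in which case the cycles are disjoint. This proves the first claim.

The law with density $Z/E(Z)$ can be sampled in two steps. First choose independent uniform elements of $\mathcal T_0,\dots,\mathcal T_M$. Then choose each interleaver uniformly among those that match equal bits.

For each link type $e$, the empirical law of its two bits converges in probability to the stationary law $P_e$. This is clear for the repeater. For an accumulator, the conditioning event of Appendix B has probability of order $1/N$, whereas a fixed deviation of a frequency is exponentially unlikely.

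Condition on the chosen words. An edge joining two terminals with bit $y$ now has probability $1/(N\pi(y))$, where $\pi(y)$ is the frequency of $y$ at that interleaver. For a bounded number of disjoint edges, these probabilities multiply up to a factor $1+o(1)$. The expected number of realized placements of $e_1\cdots e_k$ therefore tends to
\[
\sum_{y_1,\dots,y_k}\prod_{i=1}^k\frac{P_{e_i}(y_i,y_{i+1})}{\pi_i(y_i)},\qquad y_{k+1}=y_1,
\]
where $\pi_i$ is the first marginal of $P_{e_i}$. This is the trace of a product of $2\times2$ conditional expectation operators. In the bases consisting of the constant function and the standardized bit, the $i$th operator is $\operatorname{diag}(1,\cor(e_i))$. So the trace is $1+\delta_\tau$. Tuples of cycles are treated as before, since every edge still costs $O(1/N)$. This proves the second claim. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{DJM98} D. Divsalar, H. Jin, and R. J. McEliece, ``Coding theorems for `turbo-like' codes,'' in \emph{Proc. 36th Allerton Conf.}, 1998.
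\bibitem{PS03} H. D. Pfister and P. H. Siegel, ``The serial concatenation of rate-1 codes through uniform random interleavers,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Pfi03} H. D. Pfister, \emph{On the Capacity of Finite State Channels and the Analysis of Convolutional Accumulate-$m$ Codes}, Ph.D. thesis, Univ. of California, San Diego, 2003.
\bibitem{BMS09} L. Bazzi, M. Mahdian, and D. A. Spielman, ``The minimum distance of turbo-like codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{KZKC} J. Kliewer, K. S. Zigangirov, C. Koller, and D. J. Costello, Jr., ``Coding theorems for repeat multiple accumulate codes,'' arXiv:0810.3422, 2008.
\bibitem{RF09} C. Ravazzi and F. Fagnani, ``Spectra and minimum distances of repeat multiple-accumulate codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{BCF25} M. Brehm, B. Chen, B. Fisch, N. Resch, R. D. Rothblum, and H. Zeilberger, ``Blaze: Fast SNARKs from interleaved RAA codes,'' in \emph{Proc. Eurocrypt}, 2025.
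\bibitem{BR26} M. Brehm and N. Resch, ``Linear time encodable binary code achieving GV bound with linear time encodable dual achieving GV bound,'' 2026.
\bibitem{Zha26} R. Y. Zhang, ``Linear-time encodable quantum codes near the CSS GV bound,'' arXiv:2610.01277, 2026.
\bibitem{Rat06} V. Rathi, ``On the asymptotic weight and stopping set distribution of regular LDPC ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{BB07} O. Barak and D. Burshtein, ``Lower bounds on the error rate of LDPC code ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{RW94} R. W. Robinson and N. C. Wormald, ``Almost all regular graphs are Hamiltonian,'' \emph{Random Structures Algorithms}, vol. 5, 1994.
\bibitem{Jan95} S. Janson, ``Random regular graphs: Asymptotic distributions and contiguity,'' \emph{Combin. Probab. Comput.}, vol. 4, 1995.
\bibitem{WZ73} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
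\bibitem{Fin92} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, 1992.
\bibitem{Hir20} C. Hirche, ``R\'enyi bounds on information combining,'' arXiv:2004.14408, 2020.
\bibitem{BRW83} E. A. Bender, L. B. Richmond, and S. G. Williamson, ``Central and local limit theorems applied to asymptotic enumeration. III. Matrix recursions,'' \emph{J. Combin. Theory Ser. A}, vol. 35, 1983.
\end{thebibliography}

\end{document}
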